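\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\DIS}{\operatorname{DIS}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Prune}{\operatorname{Prune}}
\newcommand{\hP}{\hat P}

\title{A short proof of the label complexity bound for\\ active learning from positive and unlabeled examples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

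\begin{abstract}
In active learning from positive and unlabeled examples (active PU learning), a label request is answered only if the instance is positive, and even then only with an unknown probability $\omega$. Mansouri, Zilles and Ben-David (2026) bounded the label complexity of this problem in terms of the disagreement coefficient $\theta$ and the unknown class prior $\pi_\D$. We give a short proof of their bound, using a learner that estimates neither $\omega$ nor $\pi_\D$. The proof consists of one lemma and one induction, and rests only on textbook VC and Chernoff bounds. It also improves $\theta^2$ to $\theta$, answering a question of these authors, and $1/\pi_\D^2$ to $1/\pi_\D$.
\end{abstract}

\section{Introduction}

In learning from positive and unlabeled examples (PU learning), a classifier has to be found without ever seeing a negative label. In active learning, the learner chooses which members of an unlabeled pool to have labeled, and is charged for each request.

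\citet{MZB26} analyze the combination of the two. A request for a positive instance is answered with probability $\omega$, and a request for a negative instance is never answered. Their main result (Theorem~5.5 there) concerns realizable learning of a class of VC dimension $d$ and disagreement coefficient $\theta$ under a continuous distribution. It says that
\begin{equation}\label{eq:old}
O\!\left(
\frac{\ln(1/\varepsilon)\,\theta^2\bigl(d\ln\theta+\ln\ln(1/\varepsilon)+\ln(1/\delta)\bigr)}{\omega}
+\frac{\theta\bigl(d\ln(\theta/\pi_\D)+\ln(1/\delta)\bigr)}{\pi_\D^2\,\omega}
\right)
\end{equation}
label requests suffice for error $\varepsilon$ and confidence $1-\delta$, even if neither $\omega$ nor the positive class prior $\pi_\D$ is known.

The difficulty is that the region where the remaining hypotheses disagree may contain few positive instances, or none. A learner that queries this region and hears nothing cannot tell whether positives are rare or $\omega$ is small. \citet{MZB26} therefore first estimate $\omega$ with a separate algorithm. They then test the response rate in every round and, depending on the outcome, either take a step in a binary search for $\pi_\D$ or prune the version space.

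We avoid the difficulty by also querying, in round $i$, a $2^{-i}$ fraction of the instances that are \emph{already known to be positive}. These instances are numerous enough to keep answers coming, and few enough not to swamp the region of disagreement. Each round can then simply wait for a fixed number of answers. The estimate of $\omega$, the test and the binary search all disappear, along with their analyses.

Theorem~\ref{thm:main} gives \eqref{eq:old}, with both squares removed, under the same assumptions and with the same information available to the learner. The learner is a different one: we reprove the label complexity bound, and do not reanalyze Algorithm~3 of \citet{MZB26}.

\subsection{Related Work}

To our knowledge, the only earlier proof of \eqref{eq:old} is that of \citet{MZB26}. We take from that paper the model and the idea of pruning the version space by a passive PU step in each round. That paper also queries instances known to be positive, but only in its preliminary estimate of $\omega$.

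Querying the region of disagreement is the CAL strategy of \citet{CAL94}, and the argument that this region shrinks geometrically is due to \citet{Han07,Han09}. Among the hypotheses consistent with the positive examples, \citet{Liu02} select one that labels the fewest unlabeled points positive, and \citet{MB25} analyze this rule through $\varepsilon$-nets. Our Lemma~\ref{lem:prune} is a version space form of their result, and we prove it in full. Instance-dependent query probabilities are familiar from importance weighted active learning \citep{BDL09}, and waiting for a fixed number of successes is classical inverse sampling \citep{Hal45}. What is new here is the query distribution of Section~\ref{sec:unknown} and the invariant used to analyze it.

\section{Preliminaries}

\subsection{Active Learning}

We fix a distribution $\D$ on a domain $\X$, a class $\cH$ of functions $\X\to\{0,1\}$ with VC dimension $d$, and a target $\ell\in\cH$. We identify each function with the set on which it equals $1$, and make the usual measurability assumptions. For a distribution $Q$ on $\X$, let $\err_Q(h,\ell):=Q(\{x:h(x)\ne\ell(x)\})$. For a sample $S$, let $\hP_S(h)$ be the fraction of $S$ that lies in $h$. The learner has an unlimited pool of i.i.d.\ draws from $\D$, and only its label requests are counted.

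\begin{definition}[\citealp{Han07}]
For $V\subseteq\cH$, the \emph{region of disagreement} $\DIS(V)$ consists of the points at which some two members of $V$ differ, and $\Delta_\D(V):=\D(\DIS(V))$. With $\B_\D(h,r):=\{g\in\cH:\err_\D(g,h)\le r\}$, the \emph{disagreement coefficient} is
\[
\theta:=\sup_{h\in\cH,\ r>0}\frac{\Delta_\D(\B_\D(h,r))}{r}.
\]
\end{definition}

If all members of $\cH$ have error zero, there is nothing to learn. Otherwise $d\ge1$ and $\theta\ge1$, which we assume from now on. Inside $O(\cdot)$, we read $\ln x$ as $\max\{1,\ln x\}$.

\subsection{Passive Learning}

The proof uses the following two standard results and nothing else. For a textbook account of the first, see \citet[Chapter~4]{AB99}.

\begin{theorem}[\citealp{BEHW89,VC71}]\label{thm:vc}
There is a universal constant $M\ge4$ with the following property. For $\gamma,\beta\in(0,1/2]$, let
\[
k=k(\gamma,\beta):=\left\lceil M\,\frac{d\ln(1/\gamma)+\ln(1/\beta)}{\gamma}\right\rceil .
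\]
Then, for every distribution $\mu$ on $\X$, each of the following holds with probability at least $1-\beta$.
\begin{enumerate}
\item[(i)] Every $h\in\cH$ that agrees with $\ell$ on a sample of $k$ i.i.d.\ draws from $\mu$ has $\err_\mu(h,\ell)\le\gamma$.
\item[(ii)] A sample $S$ of $\lceil k/\gamma\rceil$ i.i.d.\ draws from $\mu$ satisfies $|\hP_S(h)-\mu(h)|\le\gamma$ for all $h\in\cH$.
\end{enumerate}
\end{theorem}

\begin{lemma}[Chernoff bound; see \citealp{MR95}]\label{lem:chernoff}
A binomial random variable $X$ with mean $m$ satisfies $\Pr[X<m/2]\le e^{-m/8}$.
\end{lemma}

\section{Setup}

We use the model of \citet{MZB26}. Each instance carries its own coin, which is tossed once and shows heads with probability $\omega\in(0,1]$. A request for $x$ is \emph{answered}, with the label $1$, if $\ell(x)=1$ and the coin of $x$ shows heads. Every other request returns $\star$. The class prior is $\pi_\D:=\D(\ell)$. We take $\pi_\D>0$ and $d,\theta<\infty$, since otherwise \eqref{eq:old} is vacuous.

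The learner knows neither $\omega$ nor $\pi_\D$. Like the algorithm of \citet{MZB26}, it uses $\theta$ to set its sample sizes. Remark~\ref{rem:theta} shows that this can be avoided.

\begin{assumption}\label{asmp:cont}
The distribution $\D$ is continuous: no single point has positive mass.
\end{assumption}

Given $w:\X\to(0,1]$, the learner can scan fresh pool points and keep each point $x$ with probability $w(x)$. This costs no requests, and the points kept are i.i.d.\ from the distribution
\[
\D_w(A):=\frac{\int_A w\,d\D}{\int_\X w\,d\D}.
\]

\begin{remark}\label{rem:iid}
Under Assumption~\ref{asmp:cont}, the pool points are almost surely distinct, so every fresh point has a fresh coin. Hence requests for fresh draws from $Q=\D_w$ are answered independently, each with probability $\omega Q(\ell)>0$, and the answered instances are i.i.d.\ from $Q(\cdot\mid\ell)$.
\end{remark}

\section{Analysis of a Single Round}

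A round of our learner is one call to Algorithm~\ref{alg:prune}. The idea is that a hypothesis containing all the answered instances has few false negatives. If, in addition, its mass is nearly minimal, then it has no room for many false positives.

\begin{algorithm}[ht]
\caption{$\Prune(V,Q,\gamma,\beta)$}\label{alg:prune}
\begin{algorithmic}[1]
\STATE Request labels of fresh draws from $Q$ until $k=k(\gamma,\beta)$ requests have been answered.
\STATE $W\leftarrow\{h\in V: h\text{ contains all $k$ answered instances}\}$. If $W=\varnothing$, return $V$.
\STATE $S\leftarrow$ a sample of $\lceil k/\gamma\rceil$ fresh unlabeled draws from $Q$.
\STATE \textbf{Return} $V':=\{h\in W:\hP_S(h)\le\min_{g\in W}\hP_S(g)+3\gamma\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prune}
Let $\ell\in V\subseteq\cH$, $Q=\D_w$ and $\gamma,\beta\in(0,1/2]$. Under Assumption~\ref{asmp:cont}, with probability at least $1-3\beta$, Algorithm~\ref{alg:prune} makes at most $3k/(\omega Q(\ell))$ requests and returns a set $V'\subseteq V$ such that
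\[
\ell\in V'\qquad\text{and}\qquad \err_Q(h,\ell)\le7\gamma\quad\text{for all }h\in V'.
\]
\end{lemma}

\begin{proof}
Let $q:=\omega Q(\ell)$. By Remark~\ref{rem:iid}, the number of answers to $\lceil 2k/q\rceil\le3k/q$ requests is binomial with mean at least $2k$. By Lemma~\ref{lem:chernoff}, it is less than $k$ with probability at most $e^{-k/4}\le\beta$. This gives the bound on the number of requests.

Apply Theorem~\ref{thm:vc}(i) to $Q(\cdot\mid\ell)$ and Theorem~\ref{thm:vc}(ii) to $Q$. With probability at least $1-2\beta$,
\[
Q(\ell\setminus h)\le\gamma\qquad\text{and}\qquad|\hP_S(h)-Q(h)|\le\gamma\qquad\text{for all }h\in W.
\]
Assume this event. We have $\ell\in W$, and every $g\in W$ satisfies
\[
\hP_S(\ell)\le Q(\ell)+\gamma\le Q(g)+2\gamma\le\hP_S(g)+3\gamma ,
\]
so $\ell\in V'$. For $h\in V'$ we have $Q(h)\le\hP_S(h)+\gamma\le\hP_S(\ell)+4\gamma\le Q(\ell)+5\gamma$, and therefore
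\[
\err_Q(h,\ell)=Q(h)-Q(\ell)+2\,Q(\ell\setminus h)\le7\gamma. \qedhere
\]
\end{proof}

\section{Analysis with Unknown $\pi_\D$}\label{sec:unknown}

Algorithm~\ref{alg:main} calls $\Prune$ repeatedly. In round $i$, with version space $V_i$, it thins the pool according to
\begin{equation}\label{eq:w}
w_i(x):=
\begin{cases}
1 & \text{if } x\in\DIS(V_i),\\
2^{-i} & \text{if all of $V_i$ labels $x$ positive},\\
4^{-i} & \text{if all of $V_i$ labels $x$ negative}.
\end{cases}
\end{equation}
The second case keeps answers coming. The third only ensures that the round ends even if an earlier round has lost $\ell$. As long as $\ell\in V_i$, these two cases contribute mass at most $2^{-i}\pi_\D+4^{-i}$. We show by induction that the mass of the region of disagreement obeys the same bound. This one invariant controls both the error and the response rate.

\begin{algorithm}[ht]
\caption{Active PU learning by thinning}\label{alg:main}
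\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cH$, $\varepsilon$, $\delta$.
\STATE $V_0\leftarrow\cH$,\quad $N\leftarrow\lceil\log_2(2/\varepsilon)\rceil$,\quad $\gamma\leftarrow1/(56\theta)$,\quad $\beta\leftarrow\delta/(3N)$.
\FOR{$i=0,\dots,N-1$}
\STATE $V_{i+1}\leftarrow\Prune(V_i,Q_i,\gamma,\beta)$, where $Q_i:=\D_{w_i}$ and $w_i$ is given by \eqref{eq:w}.
\ENDFOR
\STATE \textbf{Return} any $\hat h\in V_N$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Let $\varepsilon,\delta\in(0,1]$, and suppose that Assumption~\ref{asmp:cont} holds. Then Algorithm~\ref{alg:main} halts almost surely. With probability at least $1-\delta$, its output $\hat h\in\cH$ satisfies $\err_\D(\hat h,\ell)\le\varepsilon$ and its number of label requests is
\begin{equation}\label{eq:new}
O\!\left(
\frac{\ln(1/\varepsilon)\,\theta\bigl(d\ln\theta+\ln\ln(1/\varepsilon)+\ln(1/\delta)\bigr)}{\omega}
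+\frac{\theta\bigl(d\ln(\theta/\pi_\D)+\ln(1/\delta)\bigr)}{\pi_\D\,\omega}
\right).
\end{equation}
In particular, since $\theta\ge1\ge\pi_\D$, the bound \eqref{eq:old} holds.
\end{theorem}

\begin{proof}
Every $V_i$ is nonempty and every $w_i$ is positive, so each round ends almost surely by Remark~\ref{rem:iid}. Put
\[
k:=k(\gamma,\beta),\qquad a_i:=2^{-i}\pi_\D+4^{-i},\qquad Z_i:=\int_\X w_i\,d\D .
\]
Call $V_i$ \emph{good} if $\ell\in V_i$ and $\Delta_\D(V_i)\le a_i$. Then $V_0$ is good, because $a_0\ge1$.

\medskip\noindent\textbf{Claim.}
Condition on the rounds before round $i$, and suppose that $V_i$ is good. With probability at least $1-\delta/N$, the set $V_{i+1}$ is good and round $i$ makes at most $\frac{6k}{\omega}\bigl(1+2^{-i}/\pi_\D\bigr)$ requests.

\medskip\noindent\textbf{Proof of the Claim.}
Since $\ell\in V_i$, the points in the second case of \eqref{eq:w} are positive and those in the third case are negative. Hence $Z_i\le\Delta_\D(V_i)+a_i\le2a_i$, and $w_i\ge2^{-i}$ on all of $\ell$.

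The conclusions of Lemma~\ref{lem:prune} hold for round $i$ with probability at least $1-3\beta=1-\delta/N$; assume that they do. As $Q_i(\ell)\ge2^{-i}\pi_\D/Z_i$, the number of requests is at most
\[
\frac{3k}{\omega\,Q_i(\ell)}\le\frac{3k}{\omega}\cdot\frac{2a_i}{2^{-i}\pi_\D}=\frac{6k}{\omega}\left(1+\frac{2^{-i}}{\pi_\D}\right).
\]
Also $\ell\in V_{i+1}$. Any $h\in V_{i+1}\subseteq V_i$ differs from $\ell$ only inside $\DIS(V_i)$, where $w_i=1$, so
\[
\err_\D(h,\ell)=Z_i\err_{Q_i}(h,\ell)\le7\gamma Z_i .
\]
Thus $V_{i+1}\subseteq\B_\D(\ell,7\gamma Z_i)$, and the definition of $\theta$ gives
\begin{equation}\label{eq:shrink}
\Delta_\D(V_{i+1})\le7\gamma\theta Z_i=Z_i/8\le a_i/4\le a_{i+1}.
\end{equation}
This proves the Claim.

\medskip
By a union bound, with probability at least $1-\delta$ the conclusion of the Claim holds in all $N$ rounds. In that case $\hat h$ and $\ell$ both lie in $V_N$, so
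\[
\err_\D(\hat h,\ell)\le\Delta_\D(V_N)\le a_N\le2\cdot2^{-N}\le\varepsilon ,
\]
and the total number of requests is at most
\begin{equation}\label{eq:total}
\sum_{i=0}^{N-1}\frac{6k}{\omega}\left(1+\frac{2^{-i}}{\pi_\D}\right)\le\frac{6k}{\omega}\left(N+\frac{2}{\pi_\D}\right).
\end{equation}
To obtain \eqref{eq:new}, substitute $N=O(\ln(1/\varepsilon))$ and $k=O\bigl(\theta(d\ln\theta+\ln N+\ln(1/\delta))\bigr)$, and use
\[
\frac{\ln N}{\pi_\D}\le N\ln N+\frac{\ln(1/\pi_\D)}{\pi_\D}.
\]
Here the first term on the right suffices if $1/\pi_\D\le N$, and the second suffices otherwise.
\end{proof}

The two remarks below are extensions, and the theorem does not depend on them.

\begin{remark}[Unknown $\theta$]\label{rem:theta}
A doubling search removes the need to know $\theta$. Replace round $i$ by trials $j=1,2,\dots$, and let $\beta_j:=2^{-j}\delta/(4N)$. Trial $j$ computes $V'=\Prune(V_i,Q_i,2^{-j},\beta_j)$ and estimates $Q_i(\DIS(V'))=\Delta_\D(V')/Z_i$ from $\lceil512\ln(2/\beta_j)\rceil$ fresh unlabeled draws from $Q_i$. By Hoeffding's inequality, the estimate is accurate to within $1/32$ except with probability $\beta_j$. The first $V'$ whose estimate is at most $1/16$ becomes $V_{i+1}$.

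The failure probabilities sum to at most $N\sum_j4\beta_j=\delta$. If no failure occurs, then $\ell\in V_{i+1}$ and $\Delta_\D(V_{i+1})\le3Z_i/32\le a_{i+1}$, so the induction goes through. The first inequality in \eqref{eq:shrink} holds with $\gamma=2^{-j}$ and gives $Q_i(\DIS(V'))\le7\theta2^{-j}$. So the round ends no later than the first $j$ with $2^j\ge224\theta$. The numbers $k(2^{-j},\beta_j)$ up to this $j$ sum to $O(k)$, and \eqref{eq:new} is unchanged.
\end{remark}

\begin{remark}[Known $\pi_\D$]
If $\pi_\D$ is known, use Theorem~\ref{thm:vc}(ii) to draw an unlabeled sample $S$ from $\D$ with accuracy $\pi_\D/2$ and confidence $1-\delta/2$. Run Algorithm~\ref{alg:main} with $\delta/2$ in place of $\delta$, starting from $V_0:=\{h\in\cH:\hP_S(h)\le3\pi_\D/2\}$. If $S$ is accurate, then $\ell\in V_0\subseteq\B_\D(\ell,3\pi_\D)$, so $\Delta_\D(V_0)\le b:=\min\{1,3\theta\pi_\D\}$. Replace $4^{-i}$ by $b\,4^{-i}$ in both $w_i$ and $a_i$. The same proof then turns \eqref{eq:total} into $6k(N+2b/\pi_\D)/\omega\le6k(N+6\theta)/\omega$. This implies the bound for a known prior in \citet[Theorem~4.3]{MZB26}.
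\end{remark}

\section{Conclusion and Open Problems}

Mixing a shrinking share of known positives into the queries reduces active PU learning to repeated calls to one passive routine. The first term of \eqref{eq:new} is the bound of \citet{Han09} for CAL, divided by $\omega$. The extra factor of $\theta$ in \eqref{eq:old} is therefore unnecessary, which settles the first open question of \citet{MZB26}.

We have not tried to economize on unlabeled data, which neither theorem counts. A draw from $Q_i$ uses at most $4^i<4/\varepsilon^2$ pool points in expectation. We also leave open the optimal form of the second term of \eqref{eq:new}. The other two problems raised by \citet{MZB26}, on discrete distributions and on the agnostic setting, are not addressed here.

\end{document}
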